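# A short proof of the approximation rates of functional deep neural networks with kernel embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network for functional data must compress its input function into finitely many numbers. Shi, Fan, Song, Zhou and Suykens do this by a kernel embedding followed by a projection onto kernel eigenfunctions. Their main theorem gives the rate at which the resulting network approximates Hölder functionals on a Besov ball. Its proof draws on RKHS estimates for Gaussian smoothing, the explicit spectrum of the Gaussian kernel, and a deep ReLU implementation of simplicial interpolation. We give a short, self-contained proof that needs none of these. The projection is controlled by the Taylor remainder of $e^{\mathrm i\theta}$, and the prediction network is written down in one line. The kernels, the scaling of the hyperparameters and the rate are unchanged, while the depth becomes $4$.

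## 1 Introduction

Functional data analysis deals with observations that are curves or surfaces. In nonlinear functional regression a scalar response depends on such an observation $f$ through an unknown functional $F$. A basic question is how well a neural network with $M$ parameters can approximate $F$.

Any such network begins with a dimension reduction. Chen and Chen [2] use point values of $f$, while Mhaskar and Hahm [3] and Song et al. [4] use coefficients in a polynomial basis. Shi et al. [1] first smooth $f$ with a kernel and then take coefficients in the eigenbasis of a second kernel. Their main theorem [1, Theorem 1] concerns $\lambda$-Hölder functionals on the unit ball of $B^\alpha_{2,\infty}(\mathbb R^d)$ and gives the rate
$$
(\log M)^{-\frac{\alpha\lambda}{d}}(\log\log M)^{(\frac1d+1)\alpha\lambda}.
$$
The proof combines three imported results: the smoothing and RKHS bounds of Eberts and Steinwart [5], the Hermite diagonalization of the Gaussian kernel [6], and the interpolation networks of [4, 7].

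This paper proves the theorem directly. The contributions are the following.

1. **The projection step is analyzed without computing the eigensystem.** The Gaussian kernel is an average of plane waves, so its leading eigenspace approximates plane waves, on average, at least as well as any space of the same dimension. It suffices to compare it with polynomials on a ball.
2. **The prediction step is a continuous nearest-neighbor rule.** Three ReLU layers form an exact partition of unity around finitely many encoded inputs. No triangulation, minimum or multiplication network, or extension of $F$ is needed. The size is quadratic in the number of centers, which is harmless because only $\log M$ enters the rate.
3. **The conclusion is slightly stronger.** The depth is $4$ instead of order $(\log M/\log\log M)^2$, the compactness and $L_\infty$ assumptions on the inputs are dropped, and the measure need not be exactly Gaussian. Theorems 2 and 3 of [1] follow from the same lemmas.

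Section 2 recalls the architecture, Section 3 states the results, and Section 4 discusses earlier work. The Appendix contains all proofs.

## 2 Architecture of the Functional Net with Kernel Embedding

Let $\Omega$ be $\mathbb R^d$ or $[0,1]^d$, and let $|\cdot|$ be the Euclidean norm. Throughout, $\mu$ is a nonzero measure on $\Omega$ whose density $u$ satisfies
$$
0\le u(x)\le A e^{-a|x|^2}\qquad\text{for some } A,a>0. \tag{2.1}
$$
This includes the Gaussian measure used in [1] and every bounded density on the cube. We write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$, and $\|\cdot\|_2$ for the Lebesgue $L_2$ norm. Thus $\|f\|_\mu\le\sqrt A\,\|f\|_2$.

The projection kernel is the Gaussian kernel $K_0(x,t)=k_\gamma(x,t)=e^{-|x-t|^2/\gamma^2}$. The operator
$$
L^\mu_{k_\gamma}\psi=\int_\Omega k_\gamma(\cdot,t)\psi(t)\,d\mu(t)
$$
is Hilbert–Schmidt on $L_2(\mu)$, and it is strictly positive by (B.2) below. Hence $L_2(\mu)$ has an orthonormal basis of real eigenfunctions $\phi_1,\phi_2,\dots$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Let $P_n$ be the orthogonal projection onto $\Phi_n=\operatorname{span}\{\phi_1,\dots,\phi_n\}$.

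**Definition 1** (Functional net with kernel embedding [1]). Given an embedding kernel $K$, put
$$
L_Kf=\int_\Omega K(\cdot,t)f(t)\,dt,\qquad T(g)=\big(\langle g,\phi_1\rangle,\dots,\langle g,\phi_{d_1}\rangle\big).
$$
A functional net of depth $J$ is a map $F_{NN}(f)=c\cdot h^{(J)}(f)$, where
$$
h^{(1)}(f)=T(L_Kf),\qquad h^{(j)}(f)=\sigma\big(W^{(j)}h^{(j-1)}(f)+b^{(j)}\big),\quad 2\le j\le J,
$$
and $\sigma(t)=\max\{t,0\}$ acts entrywise. Its parameters are the entries of the matrices $W^{(j)}$ and of the vectors $b^{(j)}$ and $c$.

A net with fewer than $M$ nonzero parameters can be padded to exactly $M$ by adding disconnected neurons with nonzero bias. We therefore only bound parameter counts from above.

## 3 Approximation Results

Let $\mathcal F\subset L_2(\mu)$ be a nonempty set of input functions. As in [1], the target $F:\mathcal F\to\mathbb R$ satisfies, for some $C_F>0$ and $\lambda\in(0,1]$,
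$$
\omega_F(t):=\sup\{|F(f)-F(g)|:\ f,g\in\mathcal F,\ \|f-g\|_\mu\le t\}\le C_F\,t^\lambda . \tag{3.1}
$$

### 3.1 Rates of approximation on Besov spaces

Let $\alpha>0$, $r=\lfloor\alpha\rfloor+1$, and $\Delta_h^rf=\sum_{j=0}^r\binom rj(-1)^{r-j}f(\cdot+jh)$. We keep the convention of [1] that the Besov norm involves only steps in the positive orthant:
$$
\|f\|_{B^\alpha_{2,\infty}(\mathbb R^d)}=\|f\|_2+\sup_{0\ne h\in[0,\infty)^d}|h|^{-\alpha}\|\Delta^r_hf\|_2 .
$$
The embedding kernel is
$$
K(x,t)=\sum_{j=1}^r\binom rj(-1)^{1-j}\frac1{j^d}\Big(\frac1{\gamma^2\pi}\Big)^{d/2}k_{j\gamma}(x,t). \tag{3.2}
$$

**Theorem 1.** *Let $\alpha>0$, $\Omega=\mathbb R^d$, and let $M\ge3$ be an integer. Suppose that $\mathcal F$ lies in the unit ball of $B^\alpha_{2,\infty}(\mathbb R^d)$ and that $F$ satisfies (3.1). Take $K$ as in (3.2), $K_0=k_\gamma$, and*
$$
d_1=\Big\lceil\tilde c_1\frac{\log M}{\log\log M}\Big\rceil,\qquad
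\gamma=\tilde c_2\Big(\frac{\log\log M}{\log M}\Big)^{1/d}\log\log M. \tag{3.3}
$$
*Then some functional net $F_{NN}$ of depth $J=4$ with $M$ nonzero parameters satisfies*
$$
\sup_{f\in\mathcal F}|F(f)-F_{NN}(f)|\le\tilde c_4(\log M)^{-\frac{\alpha\lambda}d}(\log\log M)^{(\frac1d+1)\alpha\lambda}. \tag{3.4}
$$
*Here $\tilde c_1,\tilde c_2,\tilde c_4$ are suitable positive constants depending only on $d,\alpha,\lambda,C_F,A,a$.*

The restriction $M\ge3$ says only that $\log\log M>0$, which (3.3) requires. Since then $\log M/\log\log M\ge e$, the depth bound $J\le\tilde c_3(\log M/\log\log M)^2$ of [1] holds with $\tilde c_3=1$. So Theorem 1 contains [1, Theorem 1].

For the version on the cube, let $H_0^\alpha(\Omega)$ be the closure of $C_c^\infty((0,1)^d)$ in the Sobolev space $W_2^\alpha(\Omega)$.

**Theorem 2.** *The conclusion of Theorem 1 also holds when $\alpha\in\mathbb N$, $\Omega=[0,1]^d$, and $\mathcal F$ lies in the unit ball of $H_0^\alpha(\Omega)$.*

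### 3.2 Rates of approximation on Gaussian RKHSs

Now fix $\gamma>0$, and let $H_\gamma(\Omega)$ be the reproducing kernel Hilbert space (RKHS) of $k_\gamma$.

**Theorem 3.** *Let $\Omega=[0,1]^d$, $M\ge3$ and $c_7>0$. Suppose that $\mathcal F$ lies in the unit ball of $H_\gamma(\Omega)$ and that $F$ satisfies (3.1). Take $K(x,t)=k_\gamma(x,t)u(t)$, $K_0=k_\gamma$, and $d_1=\lceil(4c_7)^{-1}(\log M)^{d/(d+1)}\rceil$. Then some functional net of depth $4$ with $M$ nonzero parameters satisfies*
$$
\sup_{f\in\mathcal F}|F(f)-F_{NN}(f)|\le\tilde c_6\,e^{-c_7\lambda(\log M)^{1/(d+1)}},
$$
*where $\tilde c_6$ does not depend on $M$.*

In [1, Theorem 3] this is obtained for one value of $c_7$ and with an additional factor $(\log M)^{d/(d+1)}$.

## 4 Related Work and Summary

The closest work is [1], to which the architecture, the scaling (3.3) and the rate (3.4) are due. We know of no other proof of its main theorem. Logarithmic rates for functionals go back to [3] and were obtained for ReLU networks in [4]. More recent papers study sparse encoders [8], smooth functionals with coordinate decay [9], and operator learning on general compact sets [10].

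On the analytic side, the kernel (3.2) and the difference identity in the proof of Lemma 3 come from [5]. We repeat that short computation for completeness. Lemma 2 is Ky Fan's maximum principle [11] applied to the Fourier feature representation of the kernel, familiar from [12]. Bounding kernel eigenvalues by comparison with an explicit approximation scheme is an established method; see Santin and Schaback [13] and Belkin [14]. Here the comparison must work on all of $\mathbb R^d$ and produce the exponent $\gamma n^{1/d}$ as $\gamma\to0$. Truncated polynomials do both.

On the network side, Voronoi cells have long been realized through pairwise affine comparisons [15], and the ReLU cells in our first two layers appear in Verma et al. [16]. Our third layer turns these overlapping cells into an exact partition of unity. It is an additive form of the classical telescoping construction [17, Theorem 2.13]. Other ReLU constructions from scattered centers include McShane-type maximum formulas [18], whose depth grows with the number of centers, and the regression formulas of [19, 20].

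Table 1 compares the two proofs of Theorem 1. We do not treat the mixed smooth Sobolev spaces of [1] or its generalization bounds, which are stated for a specific class of interpolation networks.

| Step | Proof in [1] | This paper |
|---|---|---|
| Embedding error | cited from [5] | the same identity, proved directly |
| Projection error | RKHS norm bound, Hermite spectrum, counting of tensor product eigenvalues | comparison with Taylor polynomials |
| Prediction | triangulation of a cube, hat functions, deep minimum networks | formula (B.1) |
| Values of $F$ used | also outside $\mathcal F$, so an extension is needed | finitely many, all on $\mathcal F$ |
| Depth | $d_1^2+d_1+2$ | $4$ |

*Table 1: Ingredients of the two proofs.*

## Appendix

Appendix A derives the theorems from three lemmas, which are stated and proved in Appendix B. In Appendix A we write $n=d_1$ and $\ell=\log M$.

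## A Proof of Main Results

It suffices to treat $M\ge M_0$, where $M_0$ depends only on the fixed constants. For the finitely many smaller $M$, fix $f_0\in\mathcal F$ and use the constant net $F(f_0)\sigma(1)$. It has at most two nonzero parameters, and its error is at most $C_F(2\sup_{f\in\mathcal F}\|f\|_\mu)^\lambda$, which is absorbed into the constant of the theorem.

### A.1 Proof of Theorem 1

Let $C_0,c_0$ be the constants of Lemma 3, and set
$$
\tilde c_1=\frac d{4\alpha},\qquad \tilde c_2=\frac{\alpha/d+1/2}{c_0\,\tilde c_1^{1/d}},\qquad \varepsilon=4C_0\gamma^\alpha .
$$
For large $M$ we have $\ell^{-1/d}\le\gamma\le1$. By (3.3), $c_0\gamma n^{1/d}\ge(\alpha/d+1/2)\log\ell$, and so
$$
e^{-c_0\gamma n^{1/d}}\le(\ell^{-1/d})^{\alpha+d/2}\le\gamma^{\alpha+d/2}.
$$
Lemma 3 therefore gives $\|f-P_nL_Kf\|_\mu\le\varepsilon/2$ for all $f\in\mathcal F$.

The vector $Ef:=T(L_Kf)$ lists the coordinates of $P_nL_Kf$ in an orthonormal basis. Hence, for $f,g\in\mathcal F$,
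$$
|Ef|\le R:=\sqrt A+2C_0,\qquad \|f-g\|_\mu\le|Ef-Eg|+\varepsilon .
$$
Lemma 1 now provides a functional net $F_{NN}=H\circ E$ of depth $4$ with error at most
$$
\omega_F(3\varepsilon)\le C_F(12C_0)^\lambda\gamma^{\alpha\lambda},
$$
which is (3.4). Since $\varepsilon\ge4C_0\ell^{-\alpha/d}$, the logarithm of the number of nonzero parameters is at most
$$
\log(9n)+2n\log(1+2R/\varepsilon)\le\Big(\frac{2\tilde c_1\alpha}d+o(1)\Big)\ell=\Big(\frac12+o(1)\Big)\log M .
$$
So there are at most $M$ of them when $M$ is large. ∎

### A.2 Proof of Theorem 2

Extend $u$ and each $f\in\mathcal F$ by zero. This changes neither $L_2(\mu)$, nor the $\phi_i$, nor $T(L_Kf)$. By the definition of $H_0^\alpha(\Omega)$, the extended $f$ lies in the unit ball of $W_2^\alpha(\mathbb R^d)$. Since $|e^{\mathrm i h\cdot\xi}-1|^{\alpha+1}\le2|h|^\alpha|\xi|^\alpha$, Plancherel's theorem bounds its Besov norm by a constant depending on $d$ and $\alpha$. By homogeneity, Lemma 3 holds on $\mathcal F$ with a larger $C_0$, and A.1 applies unchanged. ∎

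### A.3 Proof of Theorem 3

We use the notation of Lemma 2. The map $k_\gamma(\cdot,t)\mapsto(\xi\mapsto e^{-\mathrm i\xi\cdot t})$ preserves inner products, so it extends to an isometry of $H_\gamma(\Omega)$ into $L_2(p)$. If $w$ is the image of $f\in\mathcal F$, then $\|w\|_{L_2(p)}\le1$, and the reproducing property gives $f=\int w(\xi)e_\xi\,p(\xi)\,d\xi$.

Let $V$ be the space of polynomials of degree less than $m=\lfloor n^{1/d}\rfloor$, so that $\dim V\le n$. Lemma 2, Taylor's formula and the bound $|\xi|^{2m}\le m!\,(8/\gamma^2)^me^{\gamma^2|\xi|^2/8}$ yield
$$
\|f-P_nf\|_\mu^2\le\mu(\Omega)\int\frac{(d|\xi|^2)^m}{(m!)^2}\,p(\xi)\,d\xi\le2^{d/2}\mu(\Omega)\frac{(8d/\gamma^2)^m}{m!}.
$$
Put $\varepsilon=\exp(-c_7\ell^{1/(d+1)})$. The right side decays faster than every exponential in $m$, and $\ell^{1/(d+1)}=O(m)$. Hence $\|f-P_nf\|_\mu\le\varepsilon/2$ for large $M$.

Apply Lemma 1 with $Ef=T(f)$ and $R=\mu(\Omega)^{1/2}$. The error is at most $C_F(3\varepsilon)^\lambda$, and the logarithm of the parameter count is at most $(\frac12+o(1))\ell$. Finally, $T(L_Kf)_i=\lambda_iT(f)_i$. Dividing the $i$-th column of the first weight matrix by $\lambda_i$ therefore puts the net in the form of Definition 1. ∎

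## B Useful Lemmas

The first lemma builds a network on top of any encoder that nearly separates the inputs.

**Lemma 1.** *Let $R,\varepsilon>0$, and let $E:\mathcal F\to\mathbb R^n$ satisfy*
$$
|Ef|\le R,\qquad\|f-g\|_\mu\le|Ef-Eg|+\varepsilon\qquad(f,g\in\mathcal F).
$$
*Then there is a ReLU network $H:\mathbb R^n\to\mathbb R$ with three hidden layers and at most $9n(1+2R/\varepsilon)^{2n}$ nonzero parameters such that $|F(f)-H(Ef)|\le\omega_F(3\varepsilon)$ for all $f\in\mathcal F$.*

**Proof.** Choose a maximal family of centers $y_i=Ef_i$, $1\le i\le N$, with $f_i\in\mathcal F$ and mutual distances greater than $\varepsilon$. The balls of radius $\varepsilon/2$ around them are disjoint and lie in a ball of radius $R+\varepsilon/2$. Comparing volumes gives $N\le(1+2R/\varepsilon)^n$. For $y\in\mathbb R^n$ define
$$
v_{ij}=\sigma\Big(\frac{|y-y_i|^2-|y-y_j|^2}{\varepsilon^2}\Big),\quad
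b_i=\sigma\Big(1-\sum_{j=1}^Nv_{ij}\Big),\quad
s_i=\sigma\Big(1-\sum_{j<i}b_j\Big),\quad
H(y)=\sum_{i=1}^NF(f_i)(s_i-s_{i+1}). \tag{B.1}
$$
The argument of $v_{ij}$ is affine in $y$, because $|y|^2$ cancels. So $H$ is a ReLU network with hidden layers $(v_{ij})_{i,j\le N}$, $(b_i)_{i\le N}$ and $(s_i)_{i\le N+1}$. These layers and the output use at most $(n+1)N^2$, $2N^2$, $3N^2$ and $2N^2$ nonzero parameters, hence at most $9nN^2$ in total.

Let $y=Ef$, and let $y_k$ be a nearest center. By maximality, $|y-y_k|\le\varepsilon$. All $v_{kj}$ vanish, so $b_k=1$ and
$$
1=s_1\ge s_2\ge\dots\ge s_{N+1}=0 .
$$
Thus $H(y)$ is a convex combination of the values $F(f_i)$. If the weight $s_i-s_{i+1}$ is positive, then $b_i>0$, and so $v_{ik}<1$. This means that $|y-y_i|^2<|y-y_k|^2+\varepsilon^2\le2\varepsilon^2$, whence $\|f-f_i\|_\mu\le3\varepsilon$. Every value that carries positive weight is therefore within $\omega_F(3\varepsilon)$ of $F(f)$. ∎

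The second lemma lets us replace the eigenspace $\Phi_n$ by any convenient space. We allow complex-valued functions and put
$$
e_\xi(x)=e^{\mathrm i\xi\cdot x},\qquad p(\xi)=\Big(\frac{\gamma^2}{4\pi}\Big)^{d/2}e^{-\gamma^2|\xi|^2/4},\qquad \xi\in\mathbb R^d .
$$
Then $p$ is a probability density and $k_\gamma(x,t)=\int e_\xi(x)\overline{e_\xi(t)}\,p(\xi)\,d\xi$. By Fubini's theorem,
$$
\langle L^\mu_{k_\gamma}\psi,\psi\rangle=\int|\langle e_\xi,\psi\rangle|^2p(\xi)\,d\xi,\qquad\psi\in L_2(\mu). \tag{B.2}
$$
This is positive for $\psi\ne0$, since $\psi u\in L_1$ then has a nonzero Fourier transform. For a finite-dimensional subspace $V\subset L_2(\mu)$ with orthogonal projection $P_V$, set
$$
D(V)=\int\|e_\xi-P_Ve_\xi\|_\mu^2\,p(\xi)\,d\xi .
$$

**Lemma 2.** *If $g=\int w(\xi)e_\xi\,p(\xi)\,d\xi$ with $w\in L_2(p)$, and if $\dim V\le n$, then*
$$
\|g-P_ng\|_\mu^2\le\|w\|^2_{L_2(p)}\,D(V).
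$$

**Proof.** Summing (B.2) over an orthonormal basis of $V$ gives
$$
D(V)=\mu(\Omega)-\sum_k\lambda_k\|P_V\phi_k\|_\mu^2 .
$$
The numbers $\|P_V\phi_k\|_\mu^2$ lie in $[0,1]$ and add up to $\dim V\le n$. So the last sum is at most $\lambda_1+\dots+\lambda_n$, its value for $V=\Phi_n$. Hence $D(\Phi_n)\le D(V)$. The inequalities of Minkowski and Cauchy–Schwarz finish the proof:
$$
\|g-P_ng\|_\mu\le\int|w(\xi)|\,\|e_\xi-P_ne_\xi\|_\mu\,p(\xi)\,d\xi\le\|w\|_{L_2(p)}D(\Phi_n)^{1/2}.\qquad∎
$$

The last lemma bounds what is lost in the embedding and projection steps.

**Lemma 3.** *Let $\Omega=\mathbb R^d$ and let $K$ be the kernel (3.2). There are $C_0,c_0>0$, depending only on $d,\alpha,A,a$, such that for $0<\gamma\le1$, $n\ge1$ and $\|f\|_{B^\alpha_{2,\infty}(\mathbb R^d)}\le1$,*
$$
\|f-P_nL_Kf\|_\mu\le C_0\big(\gamma^\alpha+\gamma^{-d/2}e^{-c_0\gamma n^{1/d}}\big).
$$

**Proof.** Below, $C$ denotes constants depending only on $d,\alpha,A,a$.

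*Embedding.* Write $h\in\mathbb R^d$ as the difference $h^+-h^-$ of its positive and negative parts. Then $|e^{\mathrm ih\cdot\xi}-1|\le|e^{\mathrm ih^+\cdot\xi}-1|+|e^{\mathrm ih^-\cdot\xi}-1|$, so Plancherel's theorem gives $\|\Delta_h^rf\|_2\le2^r|h|^\alpha$ for every $h$. Substituting $t=x+j\gamma z$ in the $j$-th term of $L_Kf$ shows that
$$
f-L_Kf=(-1)^r\pi^{-d/2}\int\Delta^r_{\gamma z}f\;e^{-|z|^2}\,dz .
$$
By Minkowski's inequality, $\|f-L_Kf\|_\mu\le\sqrt A\,\|f-L_Kf\|_2\le C\gamma^\alpha$.

*Projection.* The operator $L_K$ has the Fourier multiplier
$$
\kappa(\xi)=\sum_{j=1}^r\binom rj(-1)^{1-j}e^{-j^2\gamma^2|\xi|^2/4},
$$
and $\kappa(\xi)^2\le4^re^{-\gamma^2|\xi|^2/2}\le C\gamma^{-d}p(\xi)$. Let $\hat f$ be the unitary Fourier transform of $f$. By Fourier inversion, $L_Kf$ has the form required in Lemma 2 with $w=(2\pi)^{-d/2}\kappa\hat f/p$, and $\|w\|^2_{L_2(p)}\le C\gamma^{-d}\|f\|_2^2$. Thus
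$$
\|L_Kf-P_nL_Kf\|_\mu^2\le C\gamma^{-d}D(V)\qquad\text{whenever }\dim V\le n. \tag{B.3}
$$
Take $m=\lfloor n^{1/d}\rfloor$, $s=\gamma m/6$, $B=\{x:|x|^2\le s\}$, and
$$
V=\{\mathbf 1_B\,q:\ q\text{ is a polynomial of degree less than }m\},\qquad\dim V\le m^d\le n .
$$
If $x\in B$ and $\gamma\xi\in B$, then $|\xi\cdot x|\le m/6$. So $e^{\mathrm i\xi\cdot x}$ differs from its Taylor polynomial of degree $m-1$ by at most
$$
\frac{(m/6)^m}{m!}\le\Big(\frac e6\Big)^m\le2^{-m}.
$$
Hence $\|e_\xi-P_Ve_\xi\|_\mu^2\le\mu(B^c)+4^{-m}\mu(\mathbb R^d)$ when $\gamma\xi\in B$. For all other $\xi$ we use the trivial bound $\mu(\mathbb R^d)$. The Gaussian tails of $\mu$ and $p$ then give
$$
D(V)\le\mu(B^c)+\mu(\mathbb R^d)\Big(4^{-m}+\int_{\gamma\xi\notin B}p(\xi)\,d\xi\Big)\le C\big(e^{-as/2}+4^{-m}+e^{-s/8}\big).
$$
Since $m\ge s\ge\gamma n^{1/d}/12$, this is at most $Ce^{-2c_0\gamma n^{1/d}}$ for some $c_0=c_0(a)>0$. Insert this bound in (B.3), take square roots, and add the embedding error. ∎
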